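\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\title{On misconvergence caused by refined and least squares restarts of the Arnoldi method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The refined projection and the least squares and line search (LLS) method reduce the residual norm of a Ritz vector. This paper shows that the reduction can destroy convergence. The setting is the Arnoldi method of dimension $k$ for the rightmost eigenvalue, explicitly restarted with one vector in exact arithmetic. For every $k\ge3$ we construct real normal matrices whose rightmost eigenvalue dominates the others by an arbitrarily large factor. Restarting with the Ritz vector finds this eigenvalue from almost every initial vector. Restarting with the refined or the LLS vector converges to a wrong eigenpair from a Gaussian initial vector, with probability as close to one as we prescribe. For every $k\ge2$, a second construction makes the refined restart from a real Gaussian vector converge, with such probability, to a vector that is not an eigenvector. For the largest eigenvalue of a Hermitian matrix, both restarts converge from almost every initial vector, but until termination their vectors are strictly less accurate than the Ritz vector from the same subspace.
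\end{abstract}

\section{Introduction}
A projection method for a large eigenvalue problem builds a subspace of small dimension and extracts an approximate eigenpair from it. In the explicitly restarted Arnoldi method \cite{Saad}, the extracted vector then generates the next Krylov subspace. The extraction therefore determines all later subspaces as well as the current approximation.

The standard extraction is the Rayleigh-Ritz projection. Its eigenvector approximations can be poor even when the subspace is good. The refined projection of Jia \cite{Jia97} keeps the Ritz value and minimizes the residual norm over the subspace. For a simple eigenvalue, the refined vectors converge provided that the subspaces approach the eigenvector \cite{JS}. The least squares and line search (LLS) method \cite{RS,R} minimizes the same residual norm over a plane through the Ritz vector.

Jia \cite{Jia04} and Ravibabu \cite{R} studied the ratio of the Ritz residual norm $\rho$ to the refined residual norm $\sigma$. In \cite{R}, bounds on this ratio are proposed for deciding which extraction is superior. That analysis assumes that the Ritz and refined vectors are not orthogonal. It is illustrated by restarting the Arnoldi method with the LLS vector for the rightmost eigenvalue, and it leaves open whether the line search parameter $\tau$ is bounded. One would like to strengthen such results, so that a large ratio $\rho/\sigma$ guarantees a better eigenvector, or at least a restart as reliable as the Ritz restart. This paper shows that neither improvement is possible. For subspace dimension $k$, and in exact arithmetic, it proves the following.
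\begin{enumerate}
\item For $k\ge3$ there are real normal matrices, with an arbitrarily dominant eigenvalue, on which the Ritz restart converges from almost every initial vector, while the refined and LLS restarts converge with high probability to a wrong eigenpair. Every extraction whose residual norm is at most that of the least squares vector fails in the same way (Theorem~\ref{wrong}).
\item For $k\ge2$, on real normal matrices with the same dominance, the refined restart from a random real vector can converge with high probability to a non-eigenvector, although $\rho/\sigma$ exceeds any prescribed number at every restart. The Ritz and refined vectors become orthogonal, so the case excluded in \cite{R} attracts the iteration (Theorem~\ref{stag}). For $k=2$ the LLS restart does the same, and $\tau\to\infty$.
\item For the largest eigenvalue of a Hermitian matrix, both restarts converge if the initial vector is not orthogonal to the eigenspace. However, unless the Krylov subspace is invariant, the Ritz vector is strictly more accurate than the refined and LLS vectors (Theorem~\ref{herm} and Corollary~\ref{hermconv}).
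\end{enumerate}

The closest earlier result is due to Embree \cite{Embree}. He showed that restarting with exact shifts can fail for a nonnormal matrix and a special initial vector; see also \cite{DM} and, for normal matrices, \cite{Buj}. We borrow his idea of placing a zero of the restart polynomial on the wanted eigenvalue. Here, however, exact shifts provably succeed, and the failure is caused by the refinement. Slow progress of refined restarts on symmetric matrices was observed in \cite{BBP}.

Section 2 defines the restarts. Section 3 compares their eigenvector errors and relates them to GMRES. Section 4 prepares the two constructions, and Section 5 proves the main results. Section 6 gives explicit examples, and Section 7 contains the conclusions.

\section{Rayleigh-Ritz, refined and LLS restarts}
Let $A$ be a matrix of order $n$, let $v$ be a unit vector, and let $k\ge2$. The \emph{grade} of $v$ is the dimension of ${\rm span}\{v,Av,A^2v,\dots\}$. If it is at most $k$, the Arnoldi process finds an invariant subspace and terminates with exact eigenpairs. Otherwise it produces an orthonormal basis $V=[v_1\cdots v_k]$ of ${\cal K}_k(A,v)={\rm span}\{v,\dots,A^{k-1}v\}$, with $v_1=v$ and
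\[
AV=VH+\beta_kv_{k+1}e_k^T .
\]
Here $H$ is upper Hessenberg with subdiagonal entries $\beta_1,\dots,\beta_{k-1}$, and all $\beta_i$ are positive.

Throughout, $\theta$ is an eigenvalue of $H$ with largest real part, and $y$ is a corresponding unit eigenvector. Note that $y_k\ne0$. The matrix
\[
M=V^*(A-\theta I)^*(A-\theta I)V=(H-\theta I)^*(H-\theta I)+\beta_k^2e_ke_k^T
\]
is positive definite, and
\begin{equation}\label{My}
My=\beta_k^2y_ke_k .
\end{equation}
The Ritz vector is $Vy$, with residual norm $\rho=(y^*My)^{1/2}$. The refined vector is $Vz_R$, where $z_R$ is a unit eigenvector for the smallest eigenvalue $\sigma^2$ of $M$.

The least squares vector is $Vm$, where $m=y+w$ minimizes $m^*Mm$ over $w\perp y$. The vector $w$ is written $(I-yy^*)z$ in \cite{R}. The normal equations give
\[
Mm=Ky,\qquad K=m^*Mm,\qquad w^*My=-w^*Mw .
\]
The LLS vector is $Vs$, where $s$ minimizes the Rayleigh quotient of $M$ over ${\rm span}\{y,w\}$. Let $\mu$ be this minimum. If $w\neq0$, then $w^*My<0$, so we may take $s=y+\tau w$ with $\tau>0$. Since $(M-\mu I)s$ is orthogonal to $y$ and $w$,
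\begin{equation}\label{tau}
y^*Ms=\mu,\qquad \tau=\frac{w^*Mw}{w^*Mw-\mu\|w\|^2}.
\end{equation}
If $w=0$, put $s=y$ and $\tau=1$. By (\ref{My}), this happens exactly when $y$ is a multiple of $e_k$.

A \emph{restart} replaces $v$ by a unit vector $v^+\in{\cal K}_k(A,v)$. Repeated restarts give a sequence $v^{(0)},v^{(1)},\dots$; initial vectors are understood to be normalized. The \emph{Ritz restart} takes $v^+=Vy$. We say that a restart is \emph{of refined type} if
\begin{equation}\label{type}
\|(A-\theta I)v^+\|\le\frac{\|(A-\theta I)Vm\|}{\|m\|}.
\end{equation}
The right-hand side is at most $\rho$. The normalized least squares, LLS and refined vectors all satisfy (\ref{type}), and so does any vector obtained by reducing their residual norms further.

Finally, we call $A$ \emph{$L$-dominant}, with dominant unit eigenvector $x$, if
\[
A=Lxx^*+A_0,\qquad A_0x=A_0^*x=0,\qquad \|A_0\|\le1<L .
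\]

\section{Comparison of eigenvector errors}
The first theorem shows that a fixed amount of dominance makes the Ritz restart globally convergent. It uses the standard description of this restart by exact shifts \cite{Sor}.

\begin{thm}\label{ritz}
Let $A$ be $L$-dominant with $L>7$, and let $x^*v\ne0$. Then either the Arnoldi process terminates with the eigenpair $(L,x)$, or
\[
\tan\angle(x,Vy)\le\Big(\frac4{L-3}\Big)^{k-1}\tan\angle(x,v).
\]
\end{thm}
\begin{proof}
An invariant subspace containing $v$ contains $x$, which settles the case of termination. Otherwise $H=Lgg^*+V^*A_0V$ with $g=V^*x$. By the Bauer-Fike theorem, the Ritz values lie in the closed unit discs centred at $0$ and $\ell=L\|g\|^2$. If $\ell\le2$, they all have modulus at most $3$. If $\ell>2$, the discs are disjoint. By continuity the second then contains exactly one Ritz value, which is $\theta$.

In both cases the other Ritz values $\theta_2,\dots,\theta_k$ have modulus at most $3$. Put $\varphi(\zeta)=\prod_{i\ge2}(\zeta-\theta_i)$. Then $\varphi(A)v=V\varphi(H)e_1$ is a nonzero multiple of $Vy$. The result follows from $|\varphi(L)|\ge(L-3)^{k-1}$ and $\|\varphi(A_0)\|\le4^{k-1}$.
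\end{proof}

Next, let $A$ be Hermitian. Then $H$ is real, symmetric and tridiagonal, and we may take all entries of $y$ positive. For $a\in\mathbb R^k$ and $1\le i<k$, summation by parts gives
\begin{equation}\label{sum}
\sum_{l\le i}y_l\big((\theta I-H)a\big)_l=\beta_iy_iy_{i+1}\Big(\frac{a_i}{y_i}-\frac{a_{i+1}}{y_{i+1}}\Big).
\end{equation}
The following lemma uses this identity to show that reducing the residual norm moves weight towards the first Arnoldi vectors.

\begin{lem}\label{mono}
Let $A$ be Hermitian and let $v$ have grade greater than $k$. Then $\sigma^2$ is a simple eigenvalue of $M$. With a suitable normalization of $z_R$, each $a\in\{m,s,z_R\}$ satisfies
\begin{equation}\label{decr}
a_1/y_1>a_2/y_2>\dots>a_k/y_k>0 .
\end{equation}
\end{lem}
\begin{proof}
Let $Ma=g$, where $g\ne0$ has nonnegative entries. By (\ref{My}), $\beta_k^2y_ka_k=y^Tg>0$. Put $h=(\theta I-H)a$. The first $k-1$ entries of $(\theta I-H)h$ are those of $g$, so (\ref{sum}) shows that $h_i/y_i$ is nonincreasing. Since $y^Th=0$, the partial sums $\sum_{l\le i}y_lh_l$ are nonnegative. A second use of (\ref{sum}) shows that $a_i/y_i$ is nonincreasing. Hence $a$ is positive. If $g$ is positive, these inequalities are strict for $i<k$, and (\ref{decr}) holds.

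Thus $M^{-1}$ has positive entries. By Perron's theorem, $\sigma^2$ is simple and $z_R$ can be taken positive. The choices $g=\sigma^2z_R$ and $g=Ky$ prove (\ref{decr}) for $z_R$ and $m$. For $s=(1-\tau)y+\tau m$, the ratios decrease because $\tau>0$. Also $\beta_k^2y_ks_k=\mu>0$ by (\ref{My}) and (\ref{tau}).
\end{proof}

The eigenvector has the opposite monotonicity. This leads to the next theorem, whose first inequality is an eigenvector analogue of the comparison of conjugate gradient and minimal residual errors in \cite{HS}.

\begin{thm}\label{herm}
Let $A$ be Hermitian with largest eigenvalue $\lambda$. Let $v$ have grade greater than $k$ and a nonzero projection onto the eigenspace of $\lambda$. Let $x$ be this projection, normalized. Then, for each $a\in\{m,s,z_R\}$,
\[
\angle(x,Vy)<\angle(x,Va)<\angle(x,v).
\]
\end{thm}
\begin{proof}
We have $\theta<\lambda$ because $\rho>0$. The vector $\xi=V^*x$ satisfies $\xi_1>0$ and $(H\xi)_i=\lambda\xi_i$ for $i<k$. Hence it is real, and induction with (\ref{sum}) shows that $\xi_i/y_i$ is positive and strictly increasing. Chebyshev's sum inequality with the weights $y_i^2$, together with (\ref{decr}), gives
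\[
0<\xi^Ta=\sum_iy_i^2\,\frac{\xi_i}{y_i}\,\frac{a_i}{y_i}<(\xi^Ty)(y^Ta)\le(\xi^Ty)\|a\| .
\]
This is the first inequality. By (\ref{decr}) again, $\|a\|^2\le(a_1/y_1)\,y^Ta$ and $y_1a_1\le y^Ta$. Therefore $y_1\|a\|\le y^Ta$, and so $\xi^Ta>(\xi_1/y_1)\,y^Ta\ge\xi_1\|a\|$. This is the second inequality.
\end{proof}

\begin{cor}\label{hermconv}
Let $A$ be Hermitian, and let $v^{(0)}$ not be orthogonal to the eigenspace of its largest eigenvalue $\lambda$. Then each of the least squares, LLS and refined restarts terminates with, or converges to, an eigenvector for $\lambda$.
\end{cor}
\begin{proof}
The projections of all iterates onto that eigenspace are multiples of one unit vector $x$. By Theorem~\ref{herm}, $|x^*v^{(j)}|$ increases, so termination yields $x$. Otherwise let $c>0$ be the limit of this sequence, and let a subsequence of the iterates converge to $v_*$.

If $v_*$ had grade greater than $k$, the restart would be continuous at $v_*$. Then $|x^*v_*^+|=c=|x^*v_*|$, contrary to Theorem~\ref{herm}. Hence $x=\varphi(A)v_*$ for a polynomial $\varphi$ of degree less than $k$. Along the subsequence $\varphi(A)v^{(j)}\to x$, so $\theta\to\lambda$. As $\lambda$ is the largest eigenvalue, this implies $\rho\to0$. By (\ref{type}), $(A-\lambda I)v^{(j+1)}\to0$ along the subsequence. Thus $c=1$.
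\end{proof}

\subsection{Comparison of restarts of refined type with GMRES}
We return to matrices that need not be Hermitian. It is a familiar principle that an eigensolver behaves like a linear solver near an eigenvector. The following lemma gives the precise form needed here.

\begin{lem}\label{gmres}
Let $A=0\oplus B$, where $B$ is nonsingular and the zero block acts on the span of a unit vector $x_0$. Let $d$ range over a compact set of vectors in $x_0^\perp$ of grade at least $k$. Assume that all Ritz values of $B$ from ${\cal K}_{k-1}(B,Bd)$ have negative real parts. Let $q$ minimize $\|q(B)Bd\|$ among the polynomials of degree less than $k$ with $q(0)=1$.

Then, for the initial vector $v=x_0+\varepsilon d$, the following hold as $\varepsilon\downarrow0$, uniformly in $d$.

{\rm a)} Every restart of refined type gives a multiple of $\tilde q(A)v$, where $\deg\tilde q<k$, $\tilde q(0)=1$, and the coefficients of $\tilde q-q$ are $O(\varepsilon^2)$.

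{\rm b)} $\rho$ and $\|w\|$ are $O(\varepsilon)$, while $\theta$, $\tau-1$ and $K/\sigma^2-1$ are $O(\varepsilon^2)$.
\end{lem}
\begin{proof}
The vector $v$ has grade greater than $k$. Let the columns of $W$ be an orthonormal basis of ${\cal K}_{k-1}(B,Bd)$, and put $g=(I-WW^*)d$. The extracted vectors do not depend on the orthonormal basis of ${\cal K}_k(A,v)$. So in this proof we use
\[
V=\Big[\ \frac{x_0+\varepsilon g}{\|x_0+\varepsilon g\|}\quad W\ \Big],\qquad
V^*AV=\begin{pmatrix}O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&W^*BW\end{pmatrix}.
\]
Exactly one Ritz value tends to zero, and it is the rightmost one. Taking the Schur complement gives $\theta=O(\varepsilon^2)$ and $y=e_1+O(\varepsilon)$. Since $x_0$ is orthogonal to the columns of $W$ and $BW$, the blocks of $M$ are
\[
M_{11}=O(\varepsilon^2),\quad M_{21}=\varepsilon(BW)^*Bg+O(\varepsilon^3),\quad M_{22}=(BW)^*BW+O(\varepsilon^2).
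\]
Thus $\sigma\le\rho=O(\varepsilon)$. By interlacing, the other eigenvalues of $M$ exceed a constant $c>0$. Solving the last $k-1$ rows of $Mz_R=\sigma^2z_R$ shows that $z_R$ is a multiple of
\begin{equation}\label{zR}
\begin{pmatrix}1\\-\varepsilon(BW)^\dagger Bg+O(\varepsilon^3)\end{pmatrix}.
\end{equation}

As $m=KM^{-1}y$, we have $\tan\angle(z_R,m)\le(\sigma^2/c)\tan\angle(z_R,y)=O(\varepsilon^3)$. The Rayleigh quotient of $M$ at $m$ is therefore $\sigma^2+O(\varepsilon^6)$. If $v^+=Va$ satisfies (\ref{type}), then $(c-\sigma^2)\sin^2\angle(z_R,a)=O(\varepsilon^6)$. Hence $a$ is also a multiple of a vector of the form (\ref{zR}), and $v^+$ is a multiple of
\[
x_0+\varepsilon\big(g-W(BW)^\dagger Bg+Wh\big),\qquad h=O(\varepsilon^2).
\]
The vector $g-W(BW)^\dagger Bg$ minimizes $\|Bf\|$ over $f\in d+{\cal K}_{k-1}(B,Bd)$, so it equals $q(B)d$. Expanding $Wh$ in the basis $Bd,\dots,B^{k-1}d$ proves a).

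For the rest of b), note that $\|w\|=\tan\angle(y,m)=O(\varepsilon)$. Since $K^{-1}=y^*M^{-1}y$, we have $1\le K/\sigma^2\le|z_R^*y|^{-2}=1+O(\varepsilon^2)$. Finally, $w\perp y$ gives $w^*Mw\ge c\|w\|^2/2$ for small $\varepsilon$, while $\mu\le\rho^2$. Now (\ref{tau}) gives $\tau=1+O(\varepsilon^2)$.
\end{proof}

Theorem~\ref{ritz} holds because the zeros of the Ritz restart polynomial stay in a fixed disc. The GMRES polynomial $q$ has no such restriction, and the next section exploits this.

\section{Interpolation and moment formulae}
\subsection{A cycle of length two}
Let $\lambda_1,\dots,\lambda_k$ be distinct nonzero complex numbers, and put $\chi(\zeta)=\prod_l(\zeta-\lambda_l)$. Positive weights $\omega=(\omega_l)$ define an inner product $\sum_l\omega_lf(\lambda_l)\overline{g(\lambda_l)}$ on the polynomials of degree less than $k$. Let $\pi_\omega$ be the monic orthogonal polynomial of degree $k-1$. Let $q_\omega$ be the polynomial of least norm with $q_\omega(0)=1$. Both are unchanged when $\omega$ is scaled. Put
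\[
\omega'_l=\omega_l|q_\omega(\lambda_l)|^2,\qquad
t_l=\frac1{\omega_l|\chi'(\lambda_l)|^2},\qquad
\hat t_l=\frac{|\lambda_l|^2}{t_l|\chi'(\lambda_l)|^2},\qquad
N_t(\zeta)=\chi(\zeta)\sum_l\frac{t_l}{\zeta-\lambda_l}.
\]
The following lemma restates known facts about GMRES$(k-1)$ for a normal matrix of order $k$; compare \cite{BJM,LT,VL}. We include its short proof.

\begin{lem}\label{cycle}
The weights $\omega'$ are positive. The polynomials $\pi_\omega$ and $\pi_{\omega'}$ are multiples of $N_t$ and $N_{\hat t}$ respectively, and
\begin{equation}\label{q}
q_\omega(\zeta)=-\frac{\chi(\zeta)}{\chi(0)S}\sum_l\frac{t_l}{\bar\lambda_l(\zeta-\lambda_l)},\qquad S=\sum_l\frac{t_l}{|\lambda_l|^2}.
\end{equation}
Further, $\gamma(\omega):=|q_\omega(\lambda_l)q_{\omega'}(\lambda_l)|$ does not depend on $l$. If $q_\omega$ is not constant, then $0<\gamma(\omega)<1$.
\end{lem}
\begin{proof}
Lagrange interpolation gives $\sum_l\lambda_l^i/\chi'(\lambda_l)=0$ for $0\le i\le k-2$. Since $\omega_l\overline{N_t(\lambda_l)}=1/\chi'(\lambda_l)$, the polynomial $N_t$ is orthogonal to $1,\dots,\zeta^{k-2}$.

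Let $q$ be the right-hand side of (\ref{q}). Then $q(0)=1$, and $\omega_l\overline{q(\lambda_l)}$ is proportional to $1/(\lambda_l\chi'(\lambda_l))$. So $q$ is orthogonal to $\zeta,\dots,\zeta^{k-1}$, which proves (\ref{q}).

It follows that $\omega'_l$ is proportional to $t_l/|\lambda_l|^2$. Thus passing from $\omega$ to $\omega'$ replaces $t$ by a multiple of $\hat t$. The map $t\mapsto\hat t$ is an involution, so $(\omega')'=\gamma^2\omega$ for some $\gamma>0$. By minimality, neither step increases the total weight. The first step decreases it unless $q_\omega=1$.
\end{proof}

Call a polynomial \emph{stable} if all its zeros have negative real parts. We need a cycle in which both orthogonal polynomials are stable, although $q_\omega$ has a zero far to the right.

\begin{lem}\label{nodes}
For each $k\ge3$ there are distinct nonzero nodes $\lambda_1,\dots,\lambda_k$ in the closed unit disc, closed under conjugation, and a number $L_0>7$ with the following property. For every $L\ge L_0$ there are positive weights $\omega$, equal at conjugate nodes, such that $\pi_\omega$ and $\pi_{\omega'}$ are stable and $q_\omega(L)=0$.
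\end{lem}
\begin{proof}
The nodes can be scaled into the unit disc at the end. Take
\[
\lambda_1=1,\quad\lambda_{2,3}=-1\pm2{\rm i},\quad\lambda_l=-l\Lambda\ \ (4\le l\le k),\qquad
t=(c,1,1,\Lambda^{-1},\dots,\Lambda^{-1}),
\]
with $\frac13\le c\le\frac12$. The vector $t$ determines $\omega$. The following limits, as $\Lambda\to\infty$, are uniform in $c$.

Put $P=\prod_{l\ge4}l\Lambda$, which has order $\Lambda^{k-3}$. For $l=1,2,3$, the numbers $|\chi'(\lambda_l)|^2/P^2$ tend to $64,128,128$. For $l\ge4$, $|\chi'(\lambda_l)|$ has order $\Lambda^{k-1}$. Hence both $t$ and $\hat t/\hat t_2$ have the form
\[
\big(b+o(1),\,1,\,1,\,O(\Lambda^{-1}),\dots,O(\Lambda^{-1})\big),
\]
with $b=c$ and $b=2/(5c)$ respectively. The real polynomial $N$ belonging to such a vector satisfies
\begin{equation}\label{quad}
\frac{N(\zeta)}P\to(b+2)\zeta^2+2b\zeta+5b-2,\qquad
\frac{N(\Lambda\zeta)}{\Lambda^{k-1}}\to(b+2)\zeta^2\prod_{l\ge4}(\zeta+l).
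\end{equation}
By Hurwitz's theorem, $k-3$ zeros of $N$ have the form $-\Lambda(l+o(1))$. The other two tend to the zeros of the quadratic in (\ref{quad}).

Let $\Lambda$ be large. For $b=2/(5c)\ge\frac45$ the quadratic is stable, and hence so is $N_{\hat t}$. For $b=c$ the two small zeros have a negative sum, so $N_t$ is stable exactly when $N_t(0)>0$. Now
\[
N_t(0)=5P\sum_l\frac{t_l}{\lambda_l}=5P(c-c_0),\qquad
c_0=-\sum_{l\ge2}\frac{t_l}{\lambda_l}=\frac25+O(\Lambda^{-2}).
\]
Also put
\[
c_1=\sum_{l\ge2}\frac{t_l(1-\lambda_l)}{\bar\lambda_l}=\frac45+O(\Lambda^{-1}).
\]
Fix $\Lambda$ so large that, in addition, $\frac13<c_0<\frac12$ and $c_1>0$. By (\ref{q}), for $L>1$ the equation $q_\omega(L)=0$ is equivalent to
\[
c=-\sum_{l\ge2}\frac{t_l}{\bar\lambda_l}\,\frac{L-1}{L-\lambda_l}=c_0+\frac{c_1}L+O(L^{-2}).
\]
This number is real, and it lies in $(c_0,\frac12)$ for all large $L$. Lemma~\ref{cycle} completes the proof.
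\end{proof}

\subsection{Attracting fixed points of the refined restart}
In this subsection $A$ and $v$ are real. Call $(A,v)$ \emph{regular} if $v$ has grade greater than $k$, the rightmost Ritz value is unique and simple, $\sigma^2$ is simple, and $e_1^Tz_R\ne0$. Regular pairs form an open set. On this set $\theta$ is real, and $z_R$ is a multiple of $(1,F^T)^T$ for a smooth function $F=F(A,v)\in\mathbb R^{k-1}$.

With $\widehat V=[v_2\cdots v_k]$ and a suitable sign, the refined restart is $v^+=(v+\widehat VF)/\|v+\widehat VF\|$. Define
\[
J(A,v)=I+\frac{\partial}{\partial h}F(A,v+\widehat Vh)\Big|_{h=0}.
\]
We call a regular pair a \emph{trap} if $F=0$ and the spectral radius of $J$ is less than one.

\begin{lem}\label{attract}
Let $U$ be a neighbourhood of a trap. For every real pair $(A,v^{(0)})$ close enough to that trap, the pairs $(A,v^{(j)})$ generated by the refined restart are regular, stay in $U$, and converge to a trap.
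\end{lem}
\begin{proof}
Choose a norm on $\mathbb R^{k-1}$ and $\kappa<1$ such that $\|J\|<\kappa$ at the trap. Taylor's formula gives, uniformly near it,
\begin{equation}\label{taylor}
F(A,v^+)=J(A,v)F(A,v)+O(\|F(A,v)\|^2).
\end{equation}
So on a small closed ball of regular pairs inside $U$ we have $\|J\|\le\kappa$, $\|F(A,v^+)\|\le\kappa\|F(A,v)\|$, and $\|v^+-v\|\le C_0\|F(A,v)\|$ for a constant $C_0$. While the iterates remain in the ball, they move a total distance of at most $C_0\|F(A,v^{(0)})\|/(1-\kappa)$. This bound tends to zero as the initial pair approaches the trap. Hence the iterates never leave the ball, and they converge to a point where $F=0$.
\end{proof}

The next lemma constructs a trap close to a weighted shift matrix.

\begin{lem}\label{model}
Let $k\ge2$, $b>1$ and $\beta_i=b^{i-1}$. For small $\eta>0$ there is a real matrix $C=C(\eta)$ of order $2k$ such that $(C,e_1)$ is a trap, and $\frac12$ is the only nonzero eigenvalue of $J$. As $\eta\to0$, we have $\rho/\sigma\to b^{k-1}$ and $C\to C(0):=\sum_{i<2k}\beta_ie_{i+1}e_i^T$.
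\end{lem}
\begin{proof}
Put $u=e_1+\eta e_2$ and
\[
C=C(0)-\eta\sum_{i\le k,\ i\ne2}e_ie_i^T+\alpha\,ue_{k+1}^T,
\]
where $\alpha$ will be chosen below. This matrix is upper Hessenberg, so $V=[e_1\cdots e_k]$. We identify $\mathbb R^k$ with the range of $V$.

The matrix $H$ is lower bidiagonal with diagonal $-\eta,0,-\eta,\dots,-\eta$. Thus $\theta=0$ is simple. Its left eigenvector is $u$. Its unit right eigenvector has $y_1=0$, $y_2>0$ and $y_{i+1}=\beta_iy_i/\eta$ for $2\le i<k$. Hence $Cy=\rho e_{k+1}$, where $\rho=\beta_ky_k\to\beta_k$.

The column $Ce_1=-\eta e_1+e_2$ is orthogonal to all other columns of $C$, so
\begin{equation}\label{sing}
C^TCe_1=(1+\eta^2)e_1 .
\end{equation}
The matrix $M$ does not depend on $\alpha$, and it tends to ${\rm diag}(\beta_1^2,\dots,\beta_k^2)$. So for small $\eta$ the pair $(C,e_1)$ is regular, with $\sigma^2=1+\eta^2$ and $F=0$.

We now compute $J$. Let $h\in{\rm span}\{e_2,\dots,e_k\}$, and write $h=r_h(C)e_1$ with $\deg r_h<k$. The polynomial $r_h$ does not depend on $\alpha$. The Krylov subspace of $e_1+\varepsilon h$ has the basis $V_\varepsilon=(I+\varepsilon r_h(C))V$. Let a dot denote the derivative at $\varepsilon=0$. First order perturbation of the simple eigenvalue $0$ of the pencil $V_\varepsilon^T(C-\theta I)V_\varepsilon$ gives
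\[
\dot\theta\,u^Ty=(r_h(C)u)^TCy+u^Tr_h(C)Cy=\rho\,\big(e_{k+1}^Tr_h(C)u+u^Tr_h(C)e_{k+1}\big).
\]
Since $e_2=(C+\eta I)e_1$, we have $r_h(C)u=h+\eta(C+\eta I)h$. So the first term in parentheses is $\eta\beta_kh_k$.

For the second term, note that $u^Te_{k+1}=0$ and $u^TC=\alpha(1+\eta^2)e_{k+1}^T$. Also $e_{k+1}^TC^le_{k+1}=0$ for $1\le l<k$, because a closed walk through the index $k+1$ in the graph of $C$ has length at least $k$. Therefore
\begin{equation}\label{dtheta}
\dot\theta(h)=\frac{\rho}{\eta y_2}\big(\eta\beta_kh_k+\alpha(1+\eta^2)r_h'(0)\big).
\end{equation}

By the definition of $J$, the unit refined vector $a(\varepsilon)$ obtained from $e_1+\varepsilon h$ has $a(0)=e_1$ and $\dot a=Jh$. It satisfies
\[
V_\varepsilon^T\big((C-\theta I)^T(C-\theta I)-\sigma^2I\big)a(\varepsilon)=0,
\]
where $\theta$ and $\sigma$ depend on $\varepsilon$. Differentiate this equation. The term containing $\dot V_\varepsilon$ vanishes by (\ref{sing}). Rows $2,\dots,k$ give $(M_{22}-\sigma^2I)Jh=\dot\theta(h)e_2$, where $M_{22}$ is the trailing block of $M$ of order $k-1$. Thus
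\[
Jh=\dot\theta(h)f,\qquad f=(M_{22}-\sigma^2I)^{-1}e_2,
\]
and the only eigenvalue of $J$ that can be nonzero is $\dot\theta(f)$.

The vector $f$ does not depend on $\alpha$. As $\eta\to0$, we have $f\to e_2/(b^2-1)$ and $r_f'(0)\to1/(b^2-1)$. By (\ref{dtheta}), $\dot\theta(f)=\frac12$ for
\[
\alpha=\eta\,\frac{y_2/(2\rho)-\beta_kf_k}{(1+\eta^2)r_f'(0)}.
\]
This value is $O(\eta)$, so $C\to C(0)$.
\end{proof}

The matrix $C$ is not normal. The following lemma replaces it by a normal matrix with the same moments, using a standard convexity argument for truncated moment problems.

\begin{lem}\label{normal}
For every $k\ge2$ and $\Gamma>1$ there is a trap $(A_*,v_*)$ such that $A_*$ is real and normal, $\|A_*\|\le1$, $\rho>\Gamma\sigma$, and $\frac12$ is the only nonzero eigenvalue of $J$.
\end{lem}
\begin{proof}
Regularity, $F$, $\rho$ and $\sigma$ are determined by the Gram matrix of $v,\dots,A^kv$. The vector $v+\widehat Vh$ equals $\varphi(A)v$ for a polynomial $\varphi$ of degree less than $k$, determined by $h$ and that Gram matrix. Hence $J$ is determined by the Gram matrix of $v,\dots,A^{2k-1}v$. Let $G(\eta)$ be this larger Gram matrix for the pair in Lemma~\ref{model}, with $b>\Gamma$. It tends to $G(0)={\rm diag}(b^{i(i-1)})_{i=0}^{2k-1}$.

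Put $\psi(\zeta)=(1,\zeta,\dots,\zeta^{2k-1})^T$. Let $\nu$ be the rotation invariant probability measure on $\mathbb C$ under which $\log|\zeta|^2$ is Gaussian with mean $-\log b$ and variance $2\log b$. Its support is $\mathbb C$, and $G(0)=\int\psi\psi^*d\nu$.

Within the real space of Hermitian matrices, consider the cone of finite nonnegative combinations of the matrices $\psi(\zeta)\psi(\zeta)^*$. We claim that $G(0)$ is an interior point. Otherwise, a separating hyperplane gives a Hermitian $X\ne0$ with $\psi^*X\psi\ge0$ everywhere and $\int\psi^*X\psi\,d\nu\le0$. Then $\psi^*X\psi$ vanishes identically. This is impossible, since the functions $\zeta^i\bar\zeta^{\,l}$ are linearly independent.

For small $\eta$ it follows that $G(\eta)=\sum_l\omega_l\psi(\lambda_l)\psi(\lambda_l)^*$, a finite sum with positive weights of total mass one. As $G(\eta)$ is real, we may average this sum with its conjugate. The nodes and weights are then symmetric under conjugation. Take a real normal matrix $A_*$ with the simple eigenvalues $\lambda_l$, and a real vector $v_*$ whose spectral components have squared norms $\omega_l$. This pair has the Gram matrix $G(\eta)$. Finally, multiplying $A_*$ by a positive number changes none of $F$, $J$ and $\rho/\sigma$.
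\end{proof}

\section{Main results}
We first combine Lemmas~\ref{gmres}--\ref{nodes}. A \emph{Gaussian vector} has independent standard normal entries.

\begin{thm}\label{wrong}
For every $k\ge3$ there is $L_0>7$ with the following property. For every $L\ge L_0$ and $p<1$ there is a real, normal, $L$-dominant matrix $A$ such that:

{\rm a)} The Ritz restart terminates with, or converges in direction to, the dominant eigenvector $x$ whenever $x^*v^{(0)}\ne0$.

{\rm b)} For a real or complex Gaussian initial vector, the following holds with probability greater than $p$. Every sequence of restarts of refined type converges in direction to a null vector of $A$, which is orthogonal to $x$. Moreover,
\[
\theta\to0,\qquad\rho\to0,\qquad\|w\|\to0,\qquad\tau\to1,\qquad K/\sigma^2\to1,
\]
all at a geometric rate.

There is also such a matrix of order $k+2$ for which {\rm a)} holds and the behaviour in {\rm b)} occurs on an open set of initial vectors that contains real vectors.
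\end{thm}
\begin{proof}
Part a) follows from Theorem~\ref{ritz}. For b), take the nodes and weights of Lemma~\ref{nodes}. Scale the weights to have sum one, and call them $\omega^*$. In this proof $\omega'$ is also scaled to have sum one.

First let $A$ be a real normal matrix of order $k+2$ with the eigenvalues $0,\lambda_1,\dots,\lambda_k,L$ and orthonormal eigenvectors $x_0,x_1,\dots,x_k,x$. To a multiple of $x_0+\sum_la_lx_l+ax$ we attach the numbers
\[
\varepsilon^2=\sum_{l=1}^k|\lambda_la_l|^2,\qquad
\omega_l=\frac{|\lambda_la_l|^2}{\varepsilon^2},\qquad
\delta=\frac{|La|^2}{\varepsilon^2}.
\]
Write this vector as $x_0+\varepsilon d$, and let $B$ be the restriction of $A$ to $x_0^\perp$. The squared spectral components of $Bd$ are $\omega_1,\dots,\omega_k,\delta$. For $\delta=0$, the Ritz values in Lemma~\ref{gmres} are the zeros of $\pi_\omega$, and $q=q_\omega$. Both polynomials solve linear systems that are nonsingular at $\delta=0$. So they depend smoothly on $(\omega,\delta)$ for positive $\omega$ and small $\delta$.

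Since $q_{\omega^*}(L)=0$, Lemma~\ref{cycle} gives $0<\gamma(\omega^*)<1$. Choose a closed ball $U$ of radius $r$ about $\omega^*$ in the open simplex on which $\pi_\omega$ and $\pi_{\omega'}$ are stable and
\[
\gamma(\omega)\le\gamma_0<1,\qquad|q_\omega(L)q_{\omega'}(L)|\le\tfrac12\gamma(\omega).
\]

Let $\omega\in U$, and let $E=\varepsilon^2+\delta$ be small. By Lemma~\ref{gmres}, a restart of refined type applies a polynomial $q_\omega+O(E)$ with value one at zero. The new weights are $\omega'+O(E)$, and $\varepsilon$ and $\delta$ grow by at most a constant factor. So the lemma applies again, and the next restart applies $q_{\omega'}+O(E)$.

Together, the two restarts multiply every $|a_l|$ by $\gamma(\omega)+O(E)$, and $|a|$ by at most $\frac12\gamma(\omega)+O(E)$. Hence there are constants $E_0>0$, $C_1$ and $\kappa<1$ such that, for $\omega\in U$ and $E\le E_0$, the values after two restarts satisfy
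\[
E_{\rm new}\le\kappa E,\qquad\|\omega_{\rm new}-\omega\|\le C_1E .
\]
Suppose that initially
\begin{equation}\label{basin}
\|\omega-\omega^*\|<\frac r2,\qquad E<\min\Big\{E_0,\frac{(1-\kappa)r}{2C_1}\Big\}.
\end{equation}
By induction, the weights of all even iterates lie in $U$, and $E\to0$ geometrically. So the iterates converge in direction to $x_0$, and Lemma~\ref{gmres}\,b) gives the other limits. The set (\ref{basin}) is open. It contains real vectors because $\omega^*$ is equal at conjugate nodes. This proves the last assertion.

Now give $0$ the multiplicity $N^2$, give $\lambda_l$ the multiplicity $\lceil N\omega_l^*/|\lambda_l|^2\rceil$, and keep $L$ simple. The matrix can still be taken real and normal. All iterates lie in the span of the spectral components of $v^{(0)}$, so the preceding argument applies on that span.

For a Gaussian vector, the squared norm of the component at $0$ or $\lambda_l$, divided by its multiplicity, tends to one in probability as $N\to\infty$. The distribution of the component at $L$ does not depend on $N$. Hence $\omega\to\omega^*$ and $E\to0$ in probability. For large $N$, (\ref{basin}) holds with probability greater than $p$.
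\end{proof}

Thus no amount of dominance gives an analogue of Theorem~\ref{ritz} for restarts of refined type. The quantities $\|w\|$, $\tau$ and $K/\sigma^2$ monitored in \cite{R} give no warning, since they all tend to their ideal values. The next theorem shows that a uniformly large ratio $\rho/\sigma$ does not ensure convergence to any eigenvector.

\begin{thm}\label{stag}
Let $k\ge2$, $L>7$, $\Gamma>1$ and $p<1$. There is a real, normal, $L$-dominant matrix $A$ such that, from a real Gaussian initial vector, the refined restart has the following properties with probability greater than $p$:

{\rm a)} With suitable signs, the iterates converge to a vector of grade greater than $k$.

{\rm b)} $\rho>\Gamma\sigma$ at every restart.

{\rm c)} $z_R^Ty\to0$.

The same holds for all real matrices in a neighbourhood of $A$. On $A$ itself, the Ritz restart finds the dominant eigenvector with probability one.
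\end{thm}
\begin{proof}
Take the trap of Lemma~\ref{normal}, with nodes $\lambda_l$ and weights $\omega_l$. The pair $(A_*\oplus L,\,v_*\oplus0)$ has the same Gram matrices, so it is also a trap. Apply Lemma~\ref{attract} with a neighbourhood on whose closure $\rho>\Gamma\sigma$. For all nearby real initial vectors, b) holds and the iteration converges to a trap with $\rho>\Gamma\sigma$. This gives a). At a trap $z_R=\pm e_1$, so (\ref{My}) gives
\[
\sigma^2y_1=e_1^TMy=0 .
\]
This proves c).

Let $A$ be a real normal matrix in which $\lambda_l$ has multiplicity $\lceil N\omega_l\rceil$ and $L$ is simple. Up to an isometry, the iteration depends only on the squared norms of the spectral components of the unit initial vector. For a real Gaussian vector these are equal at conjugate eigenvalues. As $N\to\infty$, they tend in probability to $\omega_l$ at $\lambda_l$, and to zero at $L$. So for large $N$ there is a compact set $\Omega$ of unit initial vectors, of probability greater than $p$, from which the iteration behaves as above.

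Fix $v\in\Omega$, and apply Lemma~\ref{attract} at the trap to which its iteration converges. The iteration reaches the resulting neighbourhood after finitely many restarts, and these depend continuously on $(A,v)$. Hence a)--c) hold for all real pairs near $(A,v)$. Compactness of $\Omega$ gives one neighbourhood of $A$ that serves for all $v\in\Omega$. The last assertion follows from Theorem~\ref{ritz}.
\end{proof}

This also settles the question about $\tau$ for the restarted iteration in which it was raised.

\begin{cor}\label{tauinf}
For $k=2$, the matrix $A$ in Theorem~\ref{stag} can be chosen so that, with probability greater than $p$, the LLS restart also satisfies {\rm a)--c)}, and $\tau\to\infty$.
\end{cor}
\begin{proof}
For $k=2$, the LLS and refined vectors agree in direction whenever $w\ne0$. At a regular pair, (\ref{My}) shows that $w=0$ exactly when $M$ is diagonal, that is, when $F=0$.

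The scalar $J$ equals $\frac12$ at the trap of Lemma~\ref{normal}. By (\ref{taylor}), the neighbourhood in the preceding proof can be chosen so that $J\ne1$ and $|F(A,v^+)|\ge\frac14|F(A,v)|$ on it. As $J\neq1$, the gradient of $F$ with respect to $v$ does not vanish there. So, apart from a null set of initial vectors, $F\ne0$ initially, and hence at every restart. The two iterations then coincide. By c), $\tau\|w\|=\tan\angle(y,z_R)\to\infty$. Also $w\to0$, since $F=0$ in the limit. Hence $\tau\to\infty$.
\end{proof}

\section{Explicit examples}
The following two examples are small enough to check by hand.

\begin{eg}
Let $k=3$ and
\[
A={\rm diag}(20,1,0)\oplus\begin{pmatrix}-1&2\\-2&-1\end{pmatrix},\qquad
v=\big(\varepsilon^2,\ \sqrt{445}\,\varepsilon,\ 1,\ \sqrt{38}\,\varepsilon,\ 0\big)^T .
\]
Since $20>7\sqrt5$, Theorem~\ref{ritz} applies to $A/\sqrt5$. So the Ritz restart finds the eigenvalue $20$ for every $\varepsilon>0$.

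The weights at the nodes $1,-1\pm2{\rm i}$ are proportional to $445,95,95$. This is the case $c=38/89$ of Lemma~\ref{nodes}. Up to positive factors,
\[
\pi_\omega=54\zeta^2+19\zeta+3,\qquad\pi_{\omega'}=279\zeta^2+178\zeta+255,
\]
and both are stable. Further,
\[
q_\omega=\frac{(\zeta-20)(3\zeta-23)}{460},\qquad
q_{\omega'}=\frac{51\zeta^2+26\zeta+635}{635},\qquad
\gamma(\omega)=\frac{13528}{14605}<0.93 .
\]
By the proof of Theorem~\ref{wrong}, for all small $\varepsilon>0$ the least squares, LLS and refined restarts converge to the eigenpair $(0,e_3)$. They also do so from every initial vector close enough to $v$.
\end{eg}

\begin{eg}
The loss of accuracy in Theorem~\ref{herm} is not bounded by a constant. Let $k=2$, $\kappa>1$, $A={\rm diag}(0,-1,-\kappa)$ and $v=(1,\varepsilon,\varepsilon\kappa^{-2})^T$. By Lemma~\ref{gmres} and its proof, as $\varepsilon\to0$ the polynomials of the refined and Ritz restarts tend to
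\[
1+\frac{1+\kappa^{-1}}2\,\zeta\qquad\mbox{and}\qquad1+\frac{1+\kappa^{-2}}{1+\kappa^{-1}}\,\zeta
\]
respectively. Hence $\varepsilon^{-1}\tan\angle(e_1,Vz_R)$ has a limit of at least $(1-\kappa^{-1})/2$, while $\varepsilon^{-1}\tan\angle(e_1,Vy)$ has a limit below $\sqrt2/\kappa$. For small $\varepsilon$, the ratio of the two errors exceeds $(\kappa-1)/\sqrt8$. The same holds for the least squares and LLS vectors.
\end{eg}

\section{Conclusions}
The ratio of the Ritz and refined residual norms, even when known exactly, does not certify that the refined vector is the better choice. For the largest eigenvalue of a Hermitian matrix, the refined and LLS vectors from a non-invariant Krylov subspace are less accurate than the Ritz vector. For normal matrices, restarting with them can turn a globally convergent iteration into one that fails from most initial vectors, however dominant the wanted eigenvalue is.

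These results agree with the convergence theory in \cite{JS}, which assumes that the subspaces approach the wanted eigenvector. They show that the refined restart can itself prevent this from happening. They differ from the examples in \cite{Embree}, where the exact shifts are at fault.

The matrices in Theorems~\ref{wrong} and~\ref{stag} depend on $k$ and on the prescribed probability, and their order can be very large. The theorems therefore exclude general guarantees, but they do not measure how often failure occurs in applications. They do not cover rounding errors, thick restarts, or implicit restarts with refined shifts.

\end{document}
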